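# The Price of Never Forgetting: How Far the Ideal Continual Learner Extends to Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner receives tasks one at a time and must end with a model that solves all of them. The *Ideal Continual Learner* (ICL) of Peng, Giampouras and Vidal does so by keeping every common minimizer of the tasks seen so far. For linear models, they implement it exactly in memory independent of the number of tasks. We determine how far this extends to nonlinear networks that can interpolate their data.

For a network with $d$ inputs and $r$ sigmoid, tanh, softplus, SiLU or GELU neurons, a buffer of $2^{O(d^3r^2)}$ samples implements ICL exactly. This holds for any number of tasks, with no bound on the weights or the data. Exponential memory is also necessary: at width $k\ge10d$ and depth $H$, every learner needs the equivalent of $\Omega(\lfloor k/5d\rfloor^{(d-1)(H-3)})$ samples. For rational activations, this exponent is optimal to leading order. For ReLU, ELU and their relatives, no finite buffer suffices, and recording which samples have occurred is optimal up to a constant factor.

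## 1 Introduction

In *continual learning*, tasks arrive in sequence and old data cannot be revisited. The main obstacle is *catastrophic forgetting*: fitting a new task may spoil the solution of an earlier one. Memory-based, regularization-based and expansion-based methods all respond by carrying a summary of the past.

Peng et al. (2023) proposed a summary that provably prevents forgetting. Their ICL keeps the set $\mathcal K_t$ of common minimizers of the first $t$ tasks. For linear regression and two-layer linear networks, $\mathcal K_t$ is described by a subspace, so its size does not grow with $t$. They identify the lack of an exact implementation for deep networks as a major limitation. Two questions follow.

**(Q1)** *Can a fixed nonlinear network learn without forgetting in memory that does **not grow** with the number of tasks?* The lower bounds of Knoblauch et al. (2020) and Chen et al. (2022) suggest not, but they concern worst-case task families.

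**(Q2)** *If it can, **how much** memory is needed?* A learner has to return only one common minimizer, and it is promised that one exists. This might be much cheaper than storing $\mathcal K_t$.

**Our Contributions.**

- We answer (Q1) positively for the usual analytic activations, with a singly exponential buffer (§3.2). The main ingredient bounds the length of descending chains of zero sets. The stratification bounds we know of for such sets are doubly exponential in the dimension.
- For (Q2), we prove an exponential lower bound against all randomized learners, on ordinary fully connected networks (§3.3). It stays exponential if the learner may output any predictor and fit the data only approximately.
- We answer (Q1) negatively for the usual non-analytic activations, and find the optimal memory up to a constant factor (§4).

Table 1 collects the results. Related work is in Appendix B and the proofs are in Appendix C.

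| Activation | Lower bound | Upper bound | Where |
|---|---|---|---|
| Polynomial of degree $p\ge2$ | $\frac23p^{(d-1)(H-1-\lceil\log d\rceil)}$ | $(p^H+1)^d$ | §3.3 |
| Other rational, of degree $p$ | $\frac23\lfloor k/5d\rfloor^{(d-1)(H-3)}$ | $(2(kp)^H+1)^d$ | §3.3 |
| Sigmoid, tanh, softplus, SiLU, GELU | $\frac23\lfloor k/5d\rfloor^{(d-1)(H-3)}$ | $2^{O(d^3k^2H^2)}$ | §3.2, §3.3 |
| ReLU, leaky ReLU, ELU, softsign | $\infty$ | | §4 |

*Table 1: Memory needed to never forget, in samples, for $d$ inputs and $H$ hidden layers of width $k$. Logarithms in bounds are to base 2.*

## 2 Continual Learning Basics: Memory

### 2.1 Problem Setup

A model assigns to each $w\in\mathcal W\subset\mathbb R^n$ a predictor $f(w;\cdot):\mathbb R^d\to\mathbb R$. Task $t$ is a finite set $D_t$ of samples, with loss
$$L_t(w)=\sum_{(x,y)\in D_t}(f(w;x)-y)^2.$$
ICL starts from $\mathcal K_0=\mathcal W$ and sets $\mathcal K_t=\operatorname{argmin}_{w\in\mathcal K_{t-1}}L_t(w)$. We say that $w$ *fits* $(x,y)$ if $f(w;x)=y$.

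**Assumption 1** (Interpolation). Some $w^*\in\mathcal W$ fits every sample of every task.

Under this assumption, $\mathcal K_t$ is the set of weights that fit $D_1\cup\dots\cup D_t$. It is a special case of the shared-minimizer assumption of Peng et al. (2023), so our lower bounds hold in their setting too.

A *$(d,k,H)$-network* is a fully connected network with $d$ inputs, $H$ hidden layers of $k$ neurons, activation $\sigma$, and an affine output. Its weights and biases are unrestricted.

Following Chen et al. (2022), we count memory in bits and let a sample cost $b$ bits.

**Definition 1** (Memory). Samples come from a known alphabet of at most $2^b$ points of $\mathbb R^d\times\mathbb R$. An *$S$-bit learner* keeps $S$ bits between tasks. It has unlimited computation and free access to a random string. On receiving the last task it outputs some $w\in\mathcal W$, and it *succeeds* if $w\in\mathcal K_T$.

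Let $S(b)$ be the least $S$ such that, for every such alphabet and every $T$, some $S$-bit learner succeeds with probability at least $2/3$ on every sequence of $T$ tasks satisfying Assumption 1. The *memory in samples* is
$$\mu:=\limsup_{b\to\infty}S(b)/b .$$

### 2.2 ICL = Greedy Rehearsal

**Definition 2** (Greedy Buffer). Process the samples one by one. Store a sample if some $w\in\mathcal W$ fits all stored samples but not this one. Otherwise discard it.

A discarded sample is implied by the stored ones. Hence, after task $t$, the minimizers of the loss on the buffer are exactly $\mathcal K_t$. Like ICL itself, the storage test requires global optimization; only memory concerns us here.

If the buffer never exceeds $N$ samples, then $S(b)\le N(b+1)$ and $\mu\le N$. So we must ask how many times the set of interpolants can shrink. For linear models, each step lowers its dimension. For nonlinear models, a step may remove just one of many pieces.

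## 3 ICL for Analytic Networks

### 3.1 Background and Problem Setup

**Definition 3** (Length). A *program of length $r\ge1$* on $\mathbb R^d$ is a sequence of functions $g_j=o_j(a_j)$, $j=1,\dots,r$. Here $a_j$ is a real affine combination of the coordinates and $g_1,\dots,g_{j-1}$, and $o_j$ is one of
$$t\mapsto t^2,\qquad \exp,\qquad \ln,\qquad \operatorname{erf}.$$
Arguments of $\ln$ must be positive on all of $\mathbb R^d$. An affine combination of the coordinates and the $g_j$ has *length at most $r$*. A function of finite length is *elementary*.

Products are differences of squares. Reciprocals and roots of positive functions come from $\exp$ and $\ln$. So sigmoid, tanh, softplus, SiLU, GELU and rational functions without real poles are elementary. Softmax attention and layer normalization with a positive stabilizer are too.

If $\sigma$ is elementary, every $(d,k,H)$-network has length $O(kH)$, whatever its weights.

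### 3.2 Implementing ICL

**Theorem 1** (Analytic ⇒ Finite Buffer). There is an absolute constant $C$ with the following properties.

**(a)** Suppose every predictor $f(w;\cdot)$ has length at most $r$. Under Assumption 1, the greedy buffer never holds more than $2^{Cd^3r^2}$ samples.

**(b)** Let $L_1,L_2,\dots$ be any losses of length at most $r$ on $\mathbb R^n$ that share a minimizer over $\mathcal W$. Then $\mathcal K_t\ne\mathcal K_{t-1}$ for at most $2^{Cn^3r^2}$ values of $t$, and storing these tasks implements ICL.

Part (b) does not need Assumption 1, and it covers noisy tasks of bounded size. Both parts follow from one geometric statement.

**Theorem 2** (Short Chains). Let $h_1,\dots,h_N$ have length at most $r$ on $\mathbb R^d$. Suppose there are points $x_1,\dots,x_N\in\mathbb R^d$ with
$$h_i(x_j)=0\ \text{ for all } i<j,\qquad h_j(x_j)\ne0\ \text{ for all } j. \tag{1}$$
Then $N\le2^{Cd^3r^2}$ for an absolute constant $C$.

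The difficulty is that the zero sets may be singular, and describing their singularities raises the complexity at every dimension. We avoid this by passing to a thin complex neighborhood of the data. There, each irreducible component gives its own local minimum of a single penalty function, which involves only $d$ of the $h_j$. Khovanskii's theorem counts these minima.

### 3.3 Finite ≠ Small

The next result applies to every learner, whether or not it stores samples or represents $\mathcal K_t$.

**Theorem 3** (Exponential Memory). Consider $(d,k,H)$-networks with $d\ge2$ and elementary $\sigma$.

**(a)** If $\sigma$ is not a polynomial, $k\ge10d$ and $H\ge4$, then
$$\mu\ge\tfrac23\,\lfloor k/5d\rfloor^{(d-1)(H-3)} .$$

**(b)** If $\sigma$ is a polynomial of degree $p\ge2$, $k\ge5pd$ and $H\ge2+\lceil\log d\rceil$, then
$$\mu\ge\tfrac23\,p^{(d-1)(H-1-\lceil\log d\rceil)} .$$

Take $k=10d$ in (a). Then $\log\mu$ is at least linear in the number of neurons, and by Theorem 1 it is at most polynomial. For rational activations we can say more.

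**Proposition 1** (Matching Exponent). Let $\sigma=P/Q$, where $P$ and $Q$ are polynomials of degree at most $p$ and $Q$ has no real zero. Under Assumption 1, the greedy buffer holds at most $(2(kp)^H+1)^d$ samples. If $Q=1$, it holds at most $\binom{p^H+d}{d}\le(p^H+1)^d$.

For example, let $\sigma(t)=1/(1+t^2)$ and fix $d$ and $H$. Then $\mu$ lies between constant multiples of $k^{(d-1)(H-3)}$ and $k^{dH}$, although the network has only $O(k^2)$ parameters. For linear networks, the proposition gives $d+1$ samples.

The exponential cost is not caused by exact fitting or by the fixed architecture of the output.

**Theorem 4** (Approximation and Expansion Do Not Help). In the setting of Theorem 3(a), let
$$1\le N\le\lfloor k/5d\rfloor^{\lfloor d/2\rfloor(H-3)}.$$
There is a finite family of sequences of $N+1$ tasks with the following properties. Each sequence satisfies Assumption 1, has at most $2N$ samples, and has labels in $\{0,1\}$.

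Let a learner output an arbitrary predictor, determined by its final $S$-bit state and its random string. Suppose that on each sequence, with probability at least $2/3$, the predictor errs by less than $1/2$ on every sample. Then $S>N/256-4$.

### 3.4 Connections to Deep Continual Learning

**Remark 1** (Layer-Wise Projection ≠ ICL). Peng et al. (2023) relate ICL to methods that store one projection per layer, such as that of Saha et al. (2021). At finite precision, the state of such a method has a size $S$ polynomial in $kH$. By Theorem 4, for large networks it fails on some sequence of $O(S)$ samples, even though one network fits them all.

**Remark 2** (Wider = More to Remember). In continual matrix factorization, memory grows only linearly with the width. Theorem 3 shows that nonlinear networks behave differently. A wider network keeps more explanations of the past available, and the next task may select any of them.

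## 4 ICL for Non-Analytic Networks

**Definition 4** (Flat Activation). A continuous $\sigma$ is *$k_0$-flat* if:

1. it is definable in $(\mathbb R,+,\cdot,<,\exp)$, as is any function given by finitely many cases built from these operations;
2. some $(1,k_0,1)$-network $\psi$ vanishes on an interval but not everywhere.

ReLU, squared ReLU and hard-swish are 1-flat, with $\psi=\sigma$. Leaky ReLU, ELU and SELU are 2-flat, with $\psi(t)=\sigma(t+1)-\sigma(t)-\sigma(1)$. Softsign is 2-flat, with $\psi(t)=\sigma(t)-2\sigma(2t+1)+1$.

**Theorem 5** (Flat ⇒ Perfect Memory). Let $\sigma$ be $k_0$-flat, and let $d\ge2$, $k\ge4k_0$ and $H\ge2$. There is $c>0$, depending only on $\sigma,d,k,H$, such that for all large $b$,
$$c\,2^b\le S(b)\le2^b .$$
In particular, $\mu=\infty$.

So for a fixed, large enough architecture, $S(b)=\Theta(b)$ with GELU and $S(b)=\Theta(2^b)$ with ReLU.

**Remark 3** (Softplus ≠ ReLU). The activations $\beta^{-1}\ln(1+e^{\beta t})$ converge uniformly to ReLU as $\beta\to\infty$. They all have length at most 2, so Theorem 1 gives one buffer bound for every $\beta$. No such bound holds for the limit.

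## 5 Conclusion

The exact implementation of ICL, with memory independent of the number of tasks, extends from linear models to networks with the usual analytic activations. Its cost becomes exponential, and no other learner avoids an exponential cost. It does not extend to ReLU and its relatives.

Some gaps remain. For transcendental activations and fixed $d$ and $k$, we place $\log\mu$ only between orders $H$ and $H^2$; the square comes from Khovanskii's bound. Theorem 1 needs an exactly shared minimizer and says nothing about running time. Finally, we do not classify activations that are neither elementary nor flat.

## A Structure of the Appendix

Appendix B compares our results with earlier work and credits the ideas we borrow. Appendix C proves the upper bounds (C.1–C.3) and then the lower bounds (C.4–C.6).

## B Related Works

**Memory in Continual Learning.** Knoblauch et al. (2020) argued that optimal continual learning needs perfect memory. A recent audit (arXiv:2612.28835) proves growth linear in the number of tasks on expressive families, such as clause tasks.

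The closest lower bound is that of Chen et al. (2022). For each number of tasks, they construct a hypothesis class that forces linear memory. We borrow their arrangement: the early tasks hide one secret per group, and the last task selects a group. Charging for the final predictor, as in Theorem 4, is also their idea. Theorem 5 is a fairly direct realization of this arrangement. Theorems 3 and 4 realize it exactly with analytic neurons, and Theorem 1 limits how large any such realization can be.

**Chains of Zero Sets.** For polynomials, (1) is controlled by linear independence, as in Deza and Frankl (1987). Proposition 1 uses that standard argument. Sontag (2002) showed that $2n+1$ *generic* experiments identify an analytic model with $n$ parameters, but a continual learner cannot choose its samples.

Tougeron (1991) proved that descending chains of zero sets stabilize in a broad class of analytic algebras. The new part of Theorem 2 is therefore the singly exponential bound. The effective stratifications of Gabrielov and Vorobjov (1995) are doubly exponential in the dimension. Our cutting operation resembles the intersection algorithm of Stückrad and Vogel (1982).

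**Complexity of Networks.** Karpinski and Macintyre (1997) used Khovanskii's theorem to bound the VC dimension of sigmoidal networks. VC dimension does not control memory, as Theorem 5 shows. The largest greedy buffer is a zero-tolerance version of the eluder dimension (Russo and Van Roy, 2013), which is known to be large for ReLU models (Li et al., 2022).

Our construction combines folding (Montúfar et al., 2014; Telgarsky, 2016) with a second-difference product gate (cf. Lin et al., 2017). The gate multiplies only approximately, but its zeros are exact.

## C Proofs

### C.1 Tools

Analytic functions $F_1,\dots,F_m$ on $\mathbb R^D$ form a *Pfaffian chain of degree $\alpha$* if each first partial derivative of $F_j$ is a polynomial of degree at most $\alpha$ in the coordinates and $F_1,\dots,F_j$.

**Khovanskii's theorem** (Khovanskii, 1991). A system of $D$ polynomial equations of degree at most $\beta$ in the coordinates and such a chain has at most
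$$2^{m(m-1)/2}\,\beta^D\,(D(\alpha+\beta))^m$$
nondegenerate solutions in $\mathbb R^D$.

We also use three standard facts about complex analytic subsets of a domain $U\subset\mathbb C^d$ (Chirka, 1989, Chapters 1–2). Write $Z(h)$ for the zero set in $U$ of a holomorphic function $h$.

- **(A1)** The irreducible components of an analytic set are locally finite, so any union of them is analytic and closed in $U$. A component of dimension $e$ meets the union of the others in a countable union of complex submanifolds of dimension less than $e$.
- **(A2)** Let $X$ be irreducible of dimension $e$, with $h\not\equiv0$ on $X$. Then $X\cap Z(h)$ is empty or has pure dimension $e-1$. If $h$ is nonconstant on $X$, then $h:X\to\mathbb C$ is an open map.
- **(A3)** The tangent cone of $X$ at $p$ is the set of limits of $(p_j-p)/t_j$ with $p_j\in X$ and $t_j\downarrow0$. If $X$ has pure dimension $e$, this is a complex algebraic cone of dimension $e$. In particular, it is symmetric and lies in no real subspace of dimension less than $2e$.

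### C.2 Proof of Theorem 2

Fix programs for $h_1,\dots,h_N$, and choose $R$ so that every $x_j$ lies in $(-R,R)^d$. Set
$$U=\{z\in\mathbb C^d:\ |\operatorname{Re}z_\nu|<R,\ |\operatorname{Im}z_\nu|<\varepsilon\ \text{ for all }\nu\}.$$
By compactness of $[-R,R]^d$, we may take $\varepsilon$ so small that on $U$:

- every function in the programs extends holomorphically and obeys the same formula;
- every argument $a$ satisfies $|\operatorname{Im}a|<\pi/2$ and $|\operatorname{Im}a^2|<\pi/2$;
- every argument of $\ln$ has positive real part.

Identify $U$ with $\mathbb R^{2d}$ through the diffeomorphism
$$z_\nu=R\tanh\xi_\nu+\mathrm i\,\varepsilon\tanh\eta_\nu .$$
Distances and boundedness below refer to the coordinates $(\xi,\eta)$. The last sentence of (A3) remains true in these coordinates. None of our bounds will depend on $R$ or $\varepsilon$.

Let $\Phi$ be continuous on $U$ and let $A\subset U$ be closed. A bounded open set $O$ is a *trap for $\Phi$ on $A$* if some $p\in A\cap O$ satisfies
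$$\Phi(p)<\Phi(q)\quad\text{for all }q\in A\cap\partial O.$$

**Lemma 1** (Few Traps). Let $a\le d$, $c\in\mathbb R^{2d}$, $\lambda_i\ge0$ and $\delta_i\in\mathbb C$. For any indices $j_1,\dots,j_a$, the function
$$\Phi(p)=\|p-c\|^2+\sum_{i=1}^a\lambda_i\,|h_{j_i}(p)-\delta_i|^2$$
has at most $B:=2^{C_0d^2r^2}$ pairwise disjoint traps on $U$. Here $C_0$ is an absolute constant.

*Proof.* We build a Pfaffian chain containing the real and imaginary parts of every step of the $a$ programs. Start with all $\tanh\xi_\nu$ and $\tanh\eta_\nu$. Consider a step with argument $u+\mathrm iv$, where $u$ and $v$ are affine in earlier members of the chain.

- *Square.* Add $u^2-v^2$ and $2uv$.
- *Exponential.* Add $e^u$, then $\tau=\tan v$, then $\cos v$. These are analytic because $|v|<\pi/2$, and
$$d\tau=(1+\tau^2)\,dv,\qquad d\cos v=-\tau\cos v\,dv .$$
Then add $e^u\cos v$ and $e^u\tau\cos v$.
- *Logarithm.* Add $\rho=1/(u^2+v^2)$, for which $d\rho=-2\rho^2(u\,du+v\,dv)$. Then add both parts of $\ln(u+\mathrm iv)$, whose differential is $\rho\,(u-\mathrm iv)(du+\mathrm i\,dv)$.
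- *Error function.* Add both parts of $E=e^{-(u+\mathrm iv)^2}$ by the first two cases. Then add both parts of $\operatorname{erf}(u+\mathrm iv)$, whose differential is $\frac2{\sqrt\pi}E\,(du+\mathrm i\,dv)$.

The chain has $m=O(dr)$ members. The differential of each member is a combination of differentials of coordinates and earlier members. The coefficients are polynomials of bounded degree in that member and earlier ones. By induction, the chain has degree $O(m)$.

Given finitely many disjoint traps, add a small linear function to $\Phi$. They remain traps, because their boundaries are compact. By Sard's theorem applied to $\nabla\Phi$, we may also make every critical point nondegenerate. The minimum over the closure of a trap is interior, so each trap contains a critical point.

The function is quadratic in the coordinates and the chain, so its partial derivatives have degree $O(m)$. Khovanskii's theorem, with $D=2d\le m$, bounds the number of critical points by $2^{O(m^2)}$. ∎

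**Lemma 2** (Components ⇒ Traps). Suppose an analytic set $\Lambda\subset U$ has at least $M$ irreducible components. Then, for some $c$, the function $\|\cdot-c\|^2$ has $M$ pairwise disjoint traps on $\Lambda$.

*Proof.* Let $X$ be a component of dimension $e$, and let $Y$ be the union of the other components. We claim that, for all $c$ outside a meager set, no point of $X$ nearest to $c$ lies in $Y$.

By (A1), $X\cap Y$ is a countable union of compact sets $V_0$, each inside a submanifold $V\subset X$ of real dimension less than $2e$. So it suffices to show that each closed set
$$\Gamma=\{c:\operatorname{dist}(c,V_0)=\operatorname{dist}(c,X)\}$$
has empty interior.

Suppose not. Almost every $c$ has a unique nearest point in $X$, because the distance to $X$ is differentiable almost everywhere. For almost every $c$, the function $\|\cdot-c\|^2$ has only nondegenerate critical points on $V$ (Milnor, 1963, §6). Choose an interior point $c_0$ of $\Gamma$ with both properties, and let $p\in V_0$ be its nearest point.

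Let $c=c_0+\zeta$, where $\zeta$ is small and normal to $V$ at $p$. Then $p$ is critical for $\|\cdot-c\|^2$ on $V$. By the implicit function theorem, it is the only critical point in a fixed neighborhood of $p$.

Since $c\in\Gamma$, some point $p_c\in V_0$ is nearest to $c$ in $X$. This point is critical on $V$. It tends to $p$ as $\zeta\to0$, because $p$ is the unique nearest point to $c_0$. Hence $p_c=p$ for small $\zeta$.

It follows that $\langle c-p,v\rangle\le0$ for every $v$ in the tangent cone of $X$ at $p$. The cone is symmetric, so equality holds. Subtracting the same identity for $c_0$ gives $\langle\zeta,v\rangle=0$. This holds for all small normal $\zeta$, so the cone lies in the tangent space $T_pV$. That contradicts (A3) and proves the claim.

By Baire's theorem, one $c$ satisfies the claim for $M$ given components $X_1,\dots,X_M$. The points of $X_i$ nearest to $c$ form a nonempty compact set $P_i$ that misses all other components. Choose disjoint bounded open sets $O_i\supset P_i$ whose closures meet no component except $X_i$. These are the required traps. ∎

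For an analytic set $\Lambda$, let $\Lambda^h$ be the union of the components on which $h\not\equiv0$. Define the *cut*
$$\Lambda\wedge h:=\Lambda^h\cap Z(h).$$

**Lemma 3** (Cut ⇒ Penalty). Let $O_1,\dots,O_M$ be traps for $\Phi$ on $\Lambda\wedge h$. Then, for some $\lambda\ge0$ and $\delta\in\mathbb C$, they are traps for $\Phi+\lambda|h-\delta|^2$ on $\Lambda$.

*Proof.* For each $i$, choose $p_i\in(\Lambda\wedge h)\cap O_i$ and $\gamma_i>\Phi(p_i)$ such that $\Phi>\gamma_i$ on $(\Lambda\wedge h)\cap\partial O_i$. Consider the compact set
$$A_i=\Lambda\cap\partial O_i\cap\{\Phi\le\gamma_i\}.$$
On $A_i\cap\Lambda^h$, the function $h$ has no zero, so $|h|$ is bounded below there. On the rest of $A_i$ we have $h=0$. Thus $h$ omits every sufficiently small nonzero value on $A_i$.

The point $p_i$ is a zero of $h$ on a component where $h\not\equiv0$. By (A2), every sufficiently small $\delta$ equals $h(p_i')$ for some $p_i'\in\Lambda\cap O_i$ with $\Phi(p_i')<\gamma_i$.

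Fix one $\delta\ne0$ that is small enough for all $i$. For large $\lambda$, the function $\Phi+\lambda|h-\delta|^2$ exceeds $\gamma_i$ on $A_i$, and hence on all of $\Lambda\cap\partial O_i$. Its value at $p_i'$ is below $\gamma_i$. ∎

**Lemma 4** (Few Components). For $a\le d$, the iterated cut
$$\Lambda=(\cdots(U\wedge h_{j_1})\cdots)\wedge h_{j_a}$$
is empty or has pure dimension $d-a$. It has at most $B$ irreducible components.

*Proof.* The dimension follows from (A1) and (A2) by induction. If $\Lambda$ has at least $M$ components, Lemma 2 gives $M$ disjoint traps for $\|\cdot-c\|^2$ on $\Lambda$. Apply Lemma 3 once for each cut, from the last to the first. The same sets become traps on $U$ for a function of the form in Lemma 1. So $M\le B$. ∎

*Proof of Theorem 2.* Build a tree of irreducible analytic sets with root $U$. If every $h_j$ vanishes identically on a node $X$, it is an unlabeled leaf. Otherwise, label $X$ with the least $j$ such that $h_j\not\equiv0$ on $X$. Its children are the components of $X\cap Z(h_j)$.

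By (A2), a node at depth $a$ has dimension $d-a$, so the depth is at most $d$.

We claim that a node whose ancestors have labels $j_1,\dots,j_a$ is a component of the corresponding iterated cut. By induction, its parent is a component of the previous cut, and $h_{j_a}\not\equiv0$ on the parent. So the node lies in the new cut. It is irreducible and has the same dimension as that cut, which proves the claim.

By Lemma 4, each node has at most $B$ children. The tree therefore has at most $(d+1)B^d$ nodes.

It remains to show that every $j\le N$ occurs as a label. Suppose a node contains $x_j$, as the root does. Since $h_j(x_j)\ne0$, the node has a label $i\le j$. If $i<j$, then $h_i(x_j)=0$ by (1), so some child contains $x_j$. The depth is finite, so this descent ends at a node labeled $j$. Hence $N\le(d+1)B^d\le2^{Cd^3r^2}$. ∎

Lemmas 1–4 did not use (1). Taking $d=a=1$ in Lemma 4, with $R$ arbitrarily large, gives a fact needed later:
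$$\text{a nonzero function of length at most $r$ on $\mathbb R$ has at most $2^{C_0r^2}$ zeros.} \tag{2}$$

### C.3 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* (a) Let $(x_1,y_1),\dots,(x_N,y_N)$ be the stored samples, in order. For each $j$, some $w_j$ fits the first $j-1$ of them but not the $j$-th. Put
$$h_j=f(w_j;\cdot)-f(w^*;\cdot).$$
This function has length at most $2r$. It vanishes at $x_1,\dots,x_{j-1}$ and not at $x_j$. Reversing the order of the indices gives (1), and Theorem 2 applies.

(b) Let $c_t=\min_{\mathcal W}L_t$. Since the tasks share a minimizer, induction gives
$$\mathcal K_t=\{w\in\mathcal W:L_i(w)=c_i\text{ for all }i\le t\}.$$
Let $t_1<\dots<t_N$ be times at which this set shrinks, and pick $w_j\in\mathcal K_{t_j-1}\setminus\mathcal K_{t_j}$. The functions $L_{t_j}-c_{t_j}$ and the points $w_j$ satisfy (1) in $\mathbb R^n$. Tasks that do not shrink the set are redundant in the displayed formula. ∎

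*Proof of Proposition 1.* Suppose the inputs of a layer are quotients of polynomials of degree at most $D$, with a common denominator that has no real zero. Then each neuron is such a quotient of degree at most $pD$. Bringing the $k$ neurons to a common denominator gives degree at most $kpD$.

So every predictor has degree at most $(kp)^H$, and each $h_j$ in the proof of Theorem 1(a) has a numerator of degree at most $2(kp)^H$. The values of these numerators at the points $x_j$ form a triangular matrix with nonzero diagonal. The numerators are therefore linearly independent, which gives the first bound.

If $Q=1$, the $h_j$ are themselves polynomials of degree at most $p^H$, which gives the second. ∎

### C.4 Two Lemmas for the Lower Bounds

The first lemma is the list version of Fano's inequality. Write $[q]=\{1,\dots,q\}$.

**Lemma 5** (Short Lists ⇒ Large Memory). Let $\theta$ be uniform on $[q]^N$, let $\omega$ be independent of $\theta$, and let $s$ take at most $2^S$ values. Suppose that for each $i$, some list determined by $(s,\omega)$ has size at most $J\le q$ and contains $\theta_i$ with probability at least $\pi$. Then
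$$S\ge N\,(\pi\log(q/J)-1).$$

*Proof.* Conditioning on whether the list contains $\theta_i$ bounds the conditional entropy:
$$\operatorname{Ent}(\theta_i\mid s,\omega)\le1+\pi\log J+(1-\pi)\log q .$$
Now use $S\ge I(\theta;s\mid\omega)\ge N\log q-\sum_i\operatorname{Ent}(\theta_i\mid s,\omega)$. ∎

Next, let $\kappa\ge2$, and let $\sigma$ be analytic and not a polynomial of degree less than $\kappa$. We say that a layer *computes* any affine function of its neurons, since such a function can be absorbed into the next layer. We use two devices.

*Interpolation* (cf. Pinkus, 1999). One layer of $\kappa+1$ neurons can take any prescribed values at $\kappa+1$ distinct reals. To see this, restrict the functions $\sigma(\alpha t+\beta)$ to these points. Their span is closed, so it contains the derivatives in $\alpha$ at $0$, namely $t^j\sigma^{(j)}(\beta)$. It therefore contains $1,t,\dots,t^\kappa$ and is the whole space. Choose $\kappa+1$ neurons that form a basis.

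*An exact gate.* Choose $\beta$ with $\sigma''(\beta)\ne0$ and a small $\alpha>0$. Set
$$G(u,v)=\frac{\sigma(\beta+\alpha u+\alpha v)-\sigma(\beta+\alpha u)-\sigma(\beta+\alpha v)+\sigma(\beta)}{\sigma(\beta+2\alpha)-2\sigma(\beta+\alpha)+\sigma(\beta)} .$$
Three neurons compute $G$. We have $G(1,1)=1$, and $G(u,0)=G(0,v)=0$ for all real $u$ and $v$.

**Lemma 6** (Exact Indicators). For every $\ell\ge1$ there is a set $P\subset\mathbb R$ of $\kappa^\ell$ points with the following property. For each $t^*\in P$, some network with $\ell+1$ hidden layers of width at most $5\kappa$ equals $\mathbf 1[t=t^*]$ on $P$.

*Proof.* By interpolation, choose a one-layer network $\phi$ that equals $0$ at the even integers of $[0,\kappa]$ and $\kappa$ at the odd ones. Every $y\in(0,\kappa)$ has a preimage in each of the intervals $(0,1),\dots,(\kappa-1,\kappa)$. Choose one preimage in each interval, and call these the *children* of $y$.

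Let $P$ be the $\ell$-th generation of descendants of $1/2$. Distinct points have disjoint sets of children, so $|P|=\kappa^\ell$.

For $t\in P$, put $t_0=t$ and $t_j=\phi(t_{j-1})$, so that $t_\ell=1/2$. Define $t_j^*$ in the same way. Let $s_j$ be a one-layer network that equals $1$ at $t^*_{j-1}$ and $0$ at the other children of $t_j^*$. Define
$$u_0=1,\qquad u_j=G\big(u_{j-1},\,s_j(t_{j-1})\big).$$

If $t=t^*$, then every $u_j$ equals $1$. Otherwise, let $j\ge1$ be least with $t_j=t_j^*$. Then $t_{j-1}$ is a child of $t^*_j$ other than $t^*_{j-1}$. So $s_j(t_{j-1})=0$, and $u_j=\dots=u_\ell=0$.

Layer $j\le\ell$ computes $t_j$, $s_j(t_{j-1})$ and $u_{j-1}$. This takes at most $2(\kappa+1)+3\le5\kappa$ neurons. Layer $\ell+1$ computes $u_\ell$. ∎

### C.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* In case (a), put $\kappa=\lfloor k/5d\rfloor$ and $\ell=H-3$. In case (b), put $\kappa=p$ and $\ell=H-1-\lceil\log d\rceil$. Write an input as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$. Enumerate $P^{d-1}$ as $x_1,\dots,x_N$, where $N=\kappa^{(d-1)\ell}$.

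**The networks.** For each $i\le N$ and each integer $\vartheta\ge1$, we build a $(d,k,H)$-network $F$ with
$$F(x_i,0)=1,\qquad F(x_i,\vartheta)=0,\qquad F(x_j,z)=0\ \text{ for all } j\ne i \text{ and } z\in\mathbb R. \tag{3}$$

The first $\ell+1$ layers apply Lemma 6 to each coordinate of $x$, testing it against the same coordinate of $x_i$. Alongside, we start from $v=1-z/\vartheta$ and replace $v$ by $G(1,v)$ in each layer. This keeps $v=1$ when $z=0$ and $v=0$ when $z=\vartheta$. The width used is at most $5\kappa(d-1)+3\le k$.

In case (a), the sum of the $d-1$ indicators lies in $\{0,\dots,d-1\}$. By interpolation, one more layer computes $\chi=\mathbf 1[x=x_i]$ from this sum with $d$ neurons, while carrying $v$. The last layer computes $G(\chi,v)$.

In case (b), combine the $d-1$ indicators and $v$ by a binary tree of gates $G$, pairing any leftover value with the constant $1$. This takes $\lceil\log d\rceil$ layers. In both cases (3) holds.

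**The tasks.** Let $q=\lfloor2^b/N\rfloor-1$, and draw $\theta$ uniformly from $[q]^N$. For $j\le N$, task $j$ is the single sample $((x_j,\theta_j),0)$. The last task is the single sample $((x_i,0),1)$, for some $i$. The alphabet has $N(q+1)\le2^b$ elements. Assumption 1 holds by (3) with $\vartheta=\theta_i$.

**The lists.** Let $s$ be the learner's state after task $N$, and let $\omega$ be its random string. For each $i$, the pair $(s,\omega)$ determines the network $F_i$ that the learner would output. Take the list
$$\{z\in[q]:F_i(x_i,z)=0\}$$
if $F_i(x_i,0)=1$, and the empty list otherwise.

By (2), this list has size at most $J=2^{O(k^2H^2)}$, independently of $b$. It contains $\theta_i$ whenever the learner succeeds. For large $b$, Lemma 5 gives
$$S(b)\ge N\big(\tfrac23\log(q/J)-1\big).$$
Divide by $b$ and let $b\to\infty$ to obtain $\mu\ge\frac23N$. ∎

*Proof of Theorem 4.* Take $\kappa$ and $\ell$ as in case (a). Write an input as $(x,z)$, with $\lfloor d/2\rfloor$ coordinates in each part, and set any remaining coordinate to zero. Let both $x$ and $z$ range over $N$ points of $P^{\lfloor d/2\rfloor}$, which we identify with $[N]$.

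As above, $\ell+2$ layers of width $k$ compute both $\mathbf 1[x=i]$ and $\mathbf 1[z=\vartheta]$. A final gate then computes
$$\mathbf 1[x=i]\,\big(1-\mathbf 1[z=\vartheta]\big). \tag{4}$$

Draw $\theta\in[N]^N$ and a subset $A\subset[N]$ uniformly and independently. For $j\le N$, task $j$ is the sample $((j,\theta_j),0)$. The last task is $\{((i,z),1):z\in A\}$. By (4), Assumption 1 holds whenever $\theta_i\notin A$, and these sequences form our family. For each $i$, the learner therefore meets its guarantee with probability at least $\frac12\cdot\frac23=\frac13$.

For a predictor $g$, let $Z_g=\{z\in[N]:g(i,z)<1/2\}$. When the guarantee is met, the output satisfies $\theta_i\in Z_g$ and $Z_g\cap A=\varnothing$.

Fix the random string. There are then at most $2^S$ possible outputs. The probability that one of them has $|Z_g|\ge S+5$ and $Z_g\cap A=\varnothing$ is at most $2^S\cdot2^{-S-5}=1/32$.

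Use $Z_g$ as the list if $|Z_g|\le S+4$, and the empty list otherwise. This list contains $\theta_i$ with probability at least $\frac13-\frac1{32}>\frac14$. It is determined by the state after task $N$ and by $\omega$, where $\omega$ consists of $A$ and the random string.

If $S+4\le N/256$, Lemma 5 gives $S\ge N(\frac14\cdot8-1)=N$, a contradiction. ∎

### C.6 Proof of Theorem 5

For the upper bound, keep one bit per alphabet element to record whether it has occurred. Output any network that fits all recorded samples.

For the lower bound, we use that $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). Consequently, in a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded (van den Dries, 1998, Chapter 3). So there is an integer $J\ge1$ such that the zero set of any $(d,k,H)$-network on any line has at most $J$ components.

**The networks.** The zero set of $\psi$ has finitely many components, and one of them is a nondegenerate interval with a finite endpoint. After an affine change of variable and possibly a change of sign, we may assume
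$$\psi=0\ \text{ on }[-1,0],\qquad\psi>0\ \text{ on }(0,1].$$

Let $q=8J$ and $N=\lfloor2^b/(2q+1)\rfloor\ge2$. Use the inputs $(x,z)\in[N]\times[2q+1]$, with any other coordinates set to zero. With $M=N+2q+1$, put
$$u_a(t)=\psi\big((t-a)/M\big)+\psi\big((a-t)/M\big).$$
For $a,t\in[M]$, this is zero if $t=a$ and positive otherwise.

Now let $u\ge0$ be any function on the grid, with least positive value $u_-$ and largest value $u_+$. Then
$$\mathbf 1[u=0]=\frac{\psi\big((u_--u)/u_+\big)}{\psi(u_-/u_+)} .$$
Apply this to $u_i(x)$ and to $u_i(x)+u_{2\vartheta}(z)$. Two hidden layers, of widths $4k_0$ and $2k_0$, then compute
$$\mathbf 1[x=i]-\mathbf 1[x=i,\ z=2\vartheta] \tag{5}$$
on the grid. Since $\sigma$ is nonconstant, one neuron per layer carries this binary value through any further layers.

**The tasks.** Draw $\theta$ uniformly from $[q]^N$. For $j\le N$, task $j$ is the sample $((j,2\theta_j),0)$. The last task is $\{((i,z),1):z\in[2q+1]\text{ odd}\}$. The alphabet has $N(2q+1)\le2^b$ elements. Assumption 1 holds by (5) with $\vartheta=\theta_i$.

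**The lists.** Suppose the output $F$ fits the last task. Then its zeros at distinct even positions lie in distinct components of its zero set on the line $x=i$. So the list $\{\vartheta\in[q]:F(i,2\vartheta)=0\}$ has size at most $J$. If $F$ does not fit the last task, use the empty list.

The list contains $\theta_i$ whenever the learner succeeds. Lemma 5 gives
$$S(b)\ge N\big(\tfrac23\log8-1\big)=\Big\lfloor\frac{2^b}{16J+1}\Big\rfloor . \qquad ∎$$
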